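# Uncoded Analog MIMO Transmission of Principal Components Is Exactly Optimal at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—In analog MIMO schemes for *distributed principal component analysis* (DPCA), a device sends its local *principal components* (PCs) without coding, and the server recovers them without *channel state information* (CSI). We ask whether any code can deliver the subspace more accurately with the same time and energy. For two or more PCs the classical argument cannot decide this, because uncoded transmission stays strictly above the Shannon bound at every *signal-to-noise ratio* (SNR). We prove that below an SNR threshold depending only on the antenna numbers, the uncoded blind scheme attains the smallest *mean square subspace distance* (MSSD) in the limit of large data dimension. The competing codes are arbitrary and may use perfect receive CSI. The underlying inequality holds at every block length and gives the exact minimum expected distortion of a Gaussian source over a slow Rayleigh MIMO channel at low SNR. We also show where optimality ends. Separate coding wins at any fixed receive SNR once both arrays are large. If two or more devices are decoded jointly, a simple sign code wins at every SNR.

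## I. Introduction

In one-shot DPCA, each device computes a low-dimensional subspace from its own data and a server combines the results [2]. Chen, Larsson and Huang [1] proposed to upload these subspaces by analog MIMO. An orthonormal basis is transmitted as it is, and the server takes the dominant row space of the received matrix. Fading changes the basis but not the subspace, so no CSI is needed. They bounded the resulting error and showed by simulation that the scheme is much faster than two digital designs.

This comparison leaves open whether a better code exists. For a single PC in high dimension the answer follows from Goblick's theorem [3], since uncoded transmission meets the Shannon bound for every channel realization. For two or more PCs the channel has unequal eigenmodes, and the source–channel matching of [4] fails. The uncoded error is the arithmetic mean of the errors on the eigenmodes, whereas the Shannon bound is their geometric mean. A hybrid digital–analog code might be expected to recover part of this gap.

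Earlier work does not settle the question.

- For slow MIMO fading, [5]–[7] study high-SNR exponents of the expected distortion.
- For fast scalar fading, linear coding is suboptimal, with a loss that becomes small at low SNR [8].
- Uncoded transmission is exactly optimal for certain correlated sources over scalar Gaussian networks, in particular below an SNR threshold [9], [10]. These are the closest results in form. Their converses, like the bound in [11], are built from entropy inequalities for scalar channels.
- Quantization of subspaces is treated in [12], without a channel.

To our knowledge, the minimum expected distortion over a slow Rayleigh channel with more than one eigenmode was not known at any positive SNR. The contributions of this paper are as follows.

- *Exact optimality:* Below a threshold that does not depend on the data dimension, no code improves on uncoded transmission of a Gaussian source. Consequently, the blind link of [1] is optimal for high-dimensional PCs. The proof fits a linear map to an arbitrary code, allowing the map to depend on the source at an information cost. It then shows that any code beating uncoded transmission would admit a better fit than its best fit.

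- *Limits of optimality:* The SNR restriction cannot be removed in general. Optimality of each link also does not imply optimality of the network, because correlation between devices carries extra bits almost for free.

Section II gives the models and Section III the main results. Section IV proves the converse. Section V treats large arrays and multiple devices, and Section VI concludes.

## II. Models and Metrics

We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{\rm op}$ for the operator norm. For random vectors or matrices, $\langle B,B'\rangle=\mathsf E\,\mathsf{Tr}(B^\top B')$ and $\|B\|^2=\mathsf E|B|^2$. Mutual information is $\mathsf I$ and relative entropy is $\mathsf{KL}$, both in nats. Conditional relative entropies are averaged over the conditioning variables.

### A. Analog MIMO Link

A device holds $M$ PCs in $\mathbb R^N$ and has $M$ antennas. The server has $N_{\rm r}\ge M$ antennas. As in [1], one real matrix symbol $X\in\mathbb R^{M\times N}$ is sent within a coherence interval. Stacking real and imaginary parts gives

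$$Y=\sqrt\gamma\,HX+W,\qquad \|X\|^2\le MN.\tag{1}$$

Here $n=2N_{\rm r}$, and $H\in\mathbb R^{n\times M}$ and $W\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1)$ entries. The channel SNR of [1] is $M\gamma$. The device does not know $H$.

### B. PC Error Metric

The local PCs are the orthonormal rows of $U\in\mathbb R^{M\times N}$. Their span is uniformly distributed, as it is in [1] when the ground truth is uniform. The distance between subspaces is $d(U,\hat U)=|U^\top U-\hat U^\top\hat U|$.

**Definition 1** (Optimal link MSSD). A *code* consists of a measurable encoder $U\mapsto X$ satisfying (1) and a decoder $(Y,H)\mapsto\hat U$. Both may use private and shared randomness. Let $d_N^\star(\gamma)$ be the infimum of $\mathsf E\,d^2(U,\hat U)$ over all codes.

### C. Uncoded Transmission

The scheme of [1] sends $X=\sqrt N\,U$ and outputs the top $M$ right singular vectors of $Y$. It does not use $H$.

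**Lemma 1.** As $N\to\infty$, the MSSD of this scheme tends to

$$d_{\rm unc}(\gamma)=2\,\mathsf E\,\mathsf{Tr}(I+\gamma H^\top H)^{-1}.$$

*Proof.* Given $H$, we have $YY^\top/N\to I+\gamma HH^\top$ and $YU^\top/\sqrt N\to\sqrt\gamma H$ in probability. Let $t_1,\dots,t_M>0$ be the eigenvalues of $\gamma H^\top H$. The first limit has a gap after its $M$th eigenvalue, so $|\hat UU^\top|^2\to\sum_i t_i/(1+t_i)$. Now use $d^2=2M-2|\hat UU^\top|^2$ and bounded convergence. ∎

## III. Optimality of Uncoded PC Transmission

### A. Main Result

**Theorem 1** (Optimal PC transmission). For all $N_{\rm r}\ge M\ge1$ there is $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and all $N>M$,

$$d_N^\star(\gamma)\ge d_{\rm unc}(\gamma)-C_M/\sqrt N,$$

where $C_M$ depends only on $M$. Hence $\lim_{N\to\infty}d_N^\star(\gamma)=d_{\rm unc}(\gamma)$.

The equality holds at each fixed $\gamma\le\gamma_0$. In this range, neither coding nor receive CSI lowers the limiting link error.

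**Remark 1** (Comparison with the Shannon bound). Applying the rate–distortion bound to each channel realization gives at best $2M\,\mathsf E\det(I+\gamma H^\top H)^{-1/M}$. For $M\ge2$ this is strictly below $d_{\rm unc}(\gamma)$ at every $\gamma>0$. Theorem 1 shows that no part of this gap can be recovered at low SNR.

### B. Reduction to a Gaussian Source

Let $G$ be a random positive semidefinite $m\times m$ matrix with the following properties.

- **(P1)** $\mathsf E\,h(G)$ is a multiple of $I$ for every continuous scalar function $h$ of at most linear growth.
- **(P2)** $\mathsf E|G|_{\rm op}^2\le g<\infty$.
- **(P3)** $\Pr(aI\preceq G\preceq2aI)\ge p(a)>0$ for $0<a\le1$.

Stacking the columns in (1) gives $m=MN$ and $G=I_N\otimes H^\top H$. This matrix satisfies (P1)–(P3), with $g$ and $p$ independent of $N$.

Let $S\sim\mathcal N(0,I_m)$. Let $X\in\mathbb R^m$ be any square-integrable vector jointly distributed with $S$, with $(S,X)$ independent of the channel and noise. For a fixed $T\succeq0$, put

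$$Y_T=T^{1/2}X+W,\qquad \mathsf{mse}(T)=\|S-\mathsf E[S|Y_T]\|^2,$$

where $W\sim\mathcal N(0,I_m)$. Given $H$, the output in (1) is equivalent to $Y_T$ with $T=\gamma G$. Write $\mathsf E_T$ for the average over $T=\gamma G$, and define $\lambda$ by $\lambda I=\mathsf E_T[T(I+T)^{-2}]$.

**Theorem 2** (Gaussian source). There is $\gamma_0>0$, depending only on $g$ and $p(\cdot)$, such that for $0<\gamma\le\gamma_0$, every $m$ and every $X$,

$$\Xi:=\mathsf E_T\,\mathsf{mse}(T)+\lambda(\|X\|^2-m)-\mathsf E_T\mathsf{Tr}(I+T)^{-1}\ge0.\tag{2}$$

Equality holds for $X=S$. Thus uncoded transmission minimizes the expected distortion under $\|X\|^2\le m$ at every block length. The hypotheses also cover a complex source over complex Rayleigh MIMO, and any fixed number of independent, identically distributed Rayleigh blocks.

The next lemma converts between matrix error and subspace error.

**Lemma 2.** Let $S\in\mathbb R^{M\times N}$ be standard Gaussian, with row space spanned by $U$.

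1. If the span of $\hat U$ contains the rows of an estimate $\hat S$, then $\mathsf E\,d^2(U,\hat U)\le\frac2N\|S-\hat S\|^2+C_M/\sqrt N$.
2. For any $\hat U$, let $V=S+N^{1/4}Z$, with $Z$ standard Gaussian and independent of $(S,\hat U)$. Then $\frac2N\|S-V\hat U^\top\hat U\|^2\le\mathsf E\,d^2(U,\hat U)+C_M/\sqrt N$.

*Proof.* Put $\hat P=\hat U^\top\hat U$, so that $d^2=2\,\mathsf{Tr}(U^\top U(I-\hat P))$. The nuclear norm of $S^\top S/N-U^\top U$ equals that of $SS^\top/N-I$, whose mean is at most $M\sqrt{(M+1)/N}$. Hence $\mathsf E\,d^2$ and $\frac2N\|S(I-\hat P)\|^2$ differ by at most $C_M/\sqrt N$. Part 1 follows from $|S(I-\hat P)|\le|S-\hat S|$. Part 2 follows from $\|S-V\hat P\|^2=\|S(I-\hat P)\|^2+M^2\sqrt N$. ∎

*Proof of Theorem 1.* Realize the local subspace as the row space of $S$, and take $V$ from Lemma 2. Given $V$ and the shared randomness, $S$ is Gaussian with covariance $vI$, where $v=(1+N^{-1/2})^{-1}$. Apply (2) conditionally to the centered and rescaled source, and then average. The power constraint gives

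$$\|S-V\hat U^\top\hat U\|^2\ge vN\,d_{\rm unc}(\gamma)/2.$$

Lemma 2 yields the lower bound, and Lemma 1 yields the limit. ∎

## IV. Converse for Arbitrary Codes

This section proves Theorem 2. Throughout the proof $\gamma\le1$, and $c,C$ denote positive constants depending only on $g$ and $p(1)$. Define $\bar t$ by $\bar tI=\mathsf E_TT$. Then

$$c\gamma\le\lambda\le\bar t\le C\gamma,\qquad \bar t-\lambda\le C\gamma^2.$$

The standard facts (G1)–(G6) used below are stated in Appendix A.

### A. Linear Fits of a Code

A nearly optimal code need not be close to a fixed linear map. It may rotate the source by a matrix selected from a few source bits, and send those bits at negligible cost. We therefore let the linear map be random and charge for its information.

Fix a constant $b\ge4$ with $\mathsf E_T|T|_{\rm op}^{1/2}/\lambda\le b/\sqrt\gamma$ for all $\gamma\le1$.

**Definition 2** (Key). A *key* is a random $m\times m$ matrix $A$ with $|A|_{\rm op}\le b/\sqrt\gamma$, such that $\mathcal X=(S,X,A)$ is independent of the channel and noise. Put

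$$R=X-AS,\qquad\epsilon=\|R\|^2,\qquad\delta=\mathsf I(A;S,X),\qquad\mu=\|AA^\top-I\|^2.$$

We require $\delta<\infty$. The key is *fitted* if $\langle R,(A-A')S\rangle\ge0$ for every key $A'$ that is a function of $A$.

Any key can be replaced by a fitted one without increasing $\epsilon$ or $\delta$. To do so, minimize $\mathsf E[|X-A'S|^2\mid A]$ over $|A'|_{\rm op}\le b/\sqrt\gamma$. The objective is strictly convex because $S$ has a conditional density, and its first-order condition is the required inequality.

Given $A$, let $Q$ denote the Gaussian model in which $S\sim\mathcal N(0,I)$ and $X=AS$. The true law is denoted by $P$. Under $Q$, the posterior of $S$ is $\mathcal N(L_TY_T,\Sigma_T)$, where

$$\Sigma_T=(I+A^\top TA)^{-1},\qquad L_T=\Sigma_TA^\top T^{1/2}.$$

Also under $Q$, the vector $L_TY_T$ has covariance $I-\Sigma_T\preceq I$. Define

$$\phi_T=\mathsf E[S|Y_T,A]-L_TY_T,\qquad\psi_T=\mathsf E[S|Y_T,A]-\mathsf E[S|Y_T],$$

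and $\kappa_T=\mathsf{KL}(P_{Y_T|A}\|Q_{Y_T|A})$. Thus $\phi_T$ is the nonlinear part of the estimate, and $\psi_T$ is the benefit of being told the key. By data processing, $\kappa_T$ is nondecreasing in $T$.

Convexity of relative entropy gives

$$\mathsf{KL}(P_{S,Y_T|A}\|Q_{S,Y_T|A})\le\delta+\tfrac12\|T^{1/2}R\|^2.$$

By the chain rule and (G1), the left side is at least $\kappa_T+\frac12\|\phi_T\|^2$. Therefore

$$\Delta_T:=\|T^{1/2}R\|^2+2\delta-\|\phi_T\|^2\ge2\kappa_T\ge0.\tag{3}$$

**Lemma 3.** Every fitted key satisfies

$$\mathsf E_T\big[\Delta_T+\|\psi_T\|^2\big]+c\gamma^2\mu\le\Xi+C(\gamma^2\epsilon+\delta).$$

*Proof.* See Appendix B. ∎

### B. Analysis of the Best Fit

We minimize a penalized cost and test its minimality against explicit competitors. This strategy is familiar from entropy methods in additive combinatorics [13].

Let $\theta>0$ be small, to be fixed in terms of $g$ and $p(1)$. The constants $c,C$ do not depend on $\theta$. Set

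$$\Lambda=\frac1{\theta^5p(\theta^2)},\qquad\gamma_0=\frac1\Lambda,$$

and assume $\gamma\le\gamma_0$. The *cost* of a key is $\gamma\epsilon+\Lambda\delta$. Its infimum $\Phi_*$ is finite because $A=0$ is a key.

Suppose that $\Xi<0$. Then Lemma 3 forces $\Phi_*>0$. Choose a fitted key of cost $\Phi\le(1+\theta)\Phi_*$. Since $\gamma^2\epsilon+\delta\le\Phi/\Lambda$, Lemma 3, (3) and (P3) give

$$\delta+\gamma^2\mu+\kappa_{\gamma I}\le C\Phi/\Lambda.\tag{4}$$

Put $t=\theta^2\gamma$ and $\eta=\theta^2\Phi$, so that $\Phi/\Lambda\le\theta^3\eta$. By Lemma 3 and (P3), there is a weak channel $T$ with

$$tI\preceq T\preceq2tI,\qquad\Delta_T+\|\psi_T\|^2\le C\theta^3\eta.\tag{5}$$

Fix this $T$ and drop it from the subscripts of $Y,L,\Sigma,\phi,\psi$. With $e=\|T^{1/2}R\|^2$, we have

$$t\epsilon\le e\le2t\epsilon\le2\eta,\qquad\big|\,\|\phi\|^2-e\,\big|\le C\theta^3\eta.\tag{6}$$

We also use the intermediate observation $Y^\circ=Y_{\theta\gamma I}$. The first lemma says that anything decodable from $Y^\circ$ can be described with little information. It is a robust form of the absence of common information between correlated Gaussians [14].

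**Lemma 4** (Decodable quantities). Let $\mathcal A$ be either $A$ or a constant. Let $B$ be a square-integrable vector or matrix determined by $\mathcal X$. Suppose that $\|B-\hat B\|^2\le\beta$ for some function $\hat B$ of $(Y^\circ,\mathcal A)$. Put $V=B+\sigma Z$, with $Z$ independent and standard Gaussian, and $\iota=\mathsf I(V;\mathcal X|\mathcal A)$. Then

$$\iota\le\beta/\sigma^2+C\theta\Phi/\Lambda,\qquad\|B-\mathsf E[B|V,\mathcal A]\|^2\le2\sigma^2\iota.$$

*Proof.* See Appendix C. ∎

If the residual $R$ were negligible, the key itself would be decodable and could be compressed. Minimality rules this out.

**Lemma 5** (Size of the residual). For small enough $\theta$, we have $\gamma\epsilon\ge c\Phi$.

*Proof.* See Appendix D. ∎

By (6), the weak receiver uses the residual almost perfectly. This forces $\phi$ to be nearly linear in the receiver noise.

**Lemma 6** (Local linearity). There is a matrix $J$ determined by $\mathcal X$ with $\|J\|^2\le C\eta$ and $\|\phi-JW\|^2\le C\theta\eta$.

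*Proof.* See Appendix E. ∎

The matrix $J$ is again decodable, and it supplies a cheap correction to $A$.

**Lemma 7** (A better key). For small enough $\theta$, there is a key of cost at most $(1-c)\Phi$.

*Proof.* See Appendix F. ∎

*Proof of Theorem 2.* Choose $\theta$ small enough for Lemmas 4–7 and so that $(1-c)(1+\theta)<1$. The key in Lemma 7 then costs less than $\Phi_*$, a contradiction. Hence $\Xi\ge0$. ∎

## V. Extension to Large Arrays and Multiple Devices

### A. Large Arrays

**Proposition 1.** Fix $\rho>0$, and let $N_{\rm r}=M$ and $\gamma=\rho/n$. For all large $M$,

$$\limsup_{N\to\infty}d_N^\star(\gamma)<d_{\rm unc}(\gamma).$$

*Proof.* As $M\to\infty$, the spectrum of $\gamma H^\top H$ converges to a scaled Marchenko–Pastur law $\varpi$. Thus $d_{\rm unc}/(2M)\to a=\int(1+x)^{-1}d\varpi$, and $M^{-1}\log\det(I+\gamma H^\top H)\to r_0=\int\log(1+x)\,d\varpi$ in probability. Jensen's inequality gives $\exp(-r_0)<a$. Choose $0<r<r_0$ with $\exp(-r)<a$.

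The device draws a Gaussian matrix $S$ conditioned on its row space. It quantizes $S$ at $r/2$ nats per entry, using reconstruction points of squared norm at most $MN$, and sends the index with an outage code [15]. As $N\to\infty$, the error per entry is at most $\exp(-r)+4P_{\rm out}+o(1)$, where

$$P_{\rm out}=\Pr\big(\log\det(I+\gamma H^\top H)\le Mr\big).$$

Since $P_{\rm out}\to0$ as $M\to\infty$, Lemma 2 proves the claim. ∎

### B. Joint Decoding of Multiple Devices

Now let the global PCs span the rows of a standard Gaussian $\Theta\in\mathbb R^{M\times N}$. Device $k=1,\dots,K$ holds

$$S_k=\frac{\Theta+\sqrt\nu\,Z_k}{\sqrt{1+\nu}},$$

where the $Z_k$ are independent and standard Gaussian and $\nu\ge0$ is fixed. This is the data model of [1], with the orthonormal ground truth replaced by the asymptotically orthonormal $\Theta/\sqrt N$. The devices use independent copies of (1), and the server knows all channels.

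**Theorem 3** (Sign coding). Let $K\ge2$, $N_{\rm r}\ge2$ and $\gamma>0$. Let device 2 split its columns into groups of $\ell+1$. In each group, it multiplies the last $\ell$ columns by the sign of the first entry of the first column. All other devices send $X_k=S_k$. For some fixed $\ell$, this scheme has a strictly smaller limiting MSSD for the global PCs than uncoded transmission with any decoder.

*Proof.* See Appendix G. ∎

**Remark 2** (Source of the gain). The server recovers each sign by comparing two devices, and the sign then serves as extra data. Carrying additional bits in existing redundancy is akin to free-ride coding [16]. For orthogonal links with known gains, optimality of separate coding was shown in [17]. Theorem 3 needs no transmit CSI.

## VI. Concluding Remarks

At low SNR, sending a high-dimensional subspace uncoded and detecting it blindly is the best use of the link (1), although it does not meet the Shannon bound. Within that range, improvements to analog DPCA cannot come from reproducing each local subspace more accurately on its own link. They can come from the correlation between devices.

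The threshold $\gamma_0$ given by the proof is very small and has not been optimized. In particular, the theorem makes no claim at the SNRs simulated in [1]. Finding the true threshold, and the optimal code for several devices, remain open.

## Appendix

### A. Standard Gaussian Inequalities

Each fact is applied conditionally and then averaged.

- **(G1)** If $Q$ is Gaussian with covariance at most $I$, the means of $P$ and $Q$ are at squared distance at most $2\,\mathsf{KL}(P\|Q)$.
- **(G2)** Let $z\sim P$ and $k=\mathsf{KL}(P\|\mathcal N(0,I))$. If $|F|_{\rm op}\le a$ and $0<u\le1/(4a)$, then $|\mathsf E\,z^\top Fz-\mathsf{Tr}F|\le2u|F|^2+k/u$.
- **(G3)** In the same setting, if $|B|_{\rm op}\le a$, then $\mathsf E|Bz|^2\le\frac32|B|^2+4a^2k$.
- **(G4)** The map $z\mapsto\sqrt\rho\,z+\sqrt{1-\rho}\,Z$, with $Z$ independent and standard Gaussian, contracts relative entropy to $\mathcal N(0,I)$ by the factor $\rho$ [18].
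- **(G5)** If $V=B+\sigma Z$, then $\|B-\mathsf E[B|V]\|^2\le2\sigma^2\,\mathsf I(B;V)$. This follows from the I-MMSE identity [19] and monotonicity of the minimum error.
- **(G6)** Let $W,W'$ be jointly Gaussian standard vectors with cross-covariance $B$. Then $\|\mathsf E[f(W)|W']-\mathsf Ef(W)\|\le|B|_{\rm op}\|f(W)\|$. If $B=\rho I$, conditioning multiplies the Hermite component of degree $j$ by $\rho^j$ [20].

Facts (G1) and (G2) follow from $\mathsf E_Pf\le\mathsf{KL}(P\|Q)+\log\mathsf E_Q\exp f$, with $f$ linear or quadratic. Fact (G3) is (G2) with $F=B^\top B$.

### B. Proof of Lemma 3

Orthogonality of conditional expectations and the definition of $\Delta_T$ give

$$\mathsf E_T\mathsf{mse}(T)=\mathsf E_T\|S-L_TY_T\|^2-\bar t\epsilon-2\delta+\mathsf E_T[\Delta_T+\|\psi_T\|^2].\tag{7}$$

We have $L_TL_T^\top=\Sigma_T-\Sigma_T^2$ and

$$S-L_TY_T=\Sigma_TS-L_TT^{1/2}R-L_TW.\tag{8}$$

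Hence

$$\|S-L_TY_T\|^2\ge\|\Sigma_TS\|^2-2\langle R,TA\Sigma_T^2S\rangle+\mathsf E\,\mathsf{Tr}(\Sigma_T-\Sigma_T^2).$$

Average over $T$ and add $\lambda(\|AS+R\|^2-m)$. The cross terms sum to $2\lambda\langle R,(A-A')S\rangle$, where $A'=\lambda^{-1}\mathsf E_T[TA\Sigma_T^2]$. Since $|T^{1/2}A\Sigma_T^2|_{\rm op}\le1$, the choice of $b$ makes $A'$ a key. The cross terms are therefore nonnegative.

Put $\Gamma=AA^\top$ and

$$F=\mathsf E_T\Sigma_T^2-\mathsf E_T(I+T)^{-2}+\lambda(A^\top A-I).$$

Using $\|S\|^2=m$ and (P1), we obtain

$$\begin{aligned}\mathsf E_T\|S-L_TY_T\|^2+\lambda(\|X\|^2-m)\ge{}&\lambda\epsilon+\mathsf E[S^\top FS-\mathsf{Tr}F]\\&+\mathsf E\big[\mathsf E_T\mathsf{Tr}\Sigma_T+\lambda\mathsf{Tr}(\Gamma-I)\big].\end{aligned}\tag{9}$$

Consider the last term. Let $D=T^{1/2}(\Gamma-I)T^{1/2}$ and $B=(I+T)^{-1}$. The resolvent identity gives

$$\mathsf{Tr}\Sigma_T=\mathsf{Tr}(I+T+D)^{-1}=\mathsf{Tr}B-\mathsf{Tr}(BDB)+\mathsf{Tr}\big(BD(I+T+D)^{-1}DB\big).$$

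The middle term averages to $-\lambda\mathsf{Tr}(\Gamma-I)$. The final term is nonnegative, and it is at least $c\gamma^2|\Gamma-I|^2$ when $\gamma I\preceq T\preceq2\gamma I$. So the last term of (9) is at least $\mathsf E_T\mathsf{Tr}(I+T)^{-1}+c\gamma^2\mu$.

Next, $|F|_{\rm op}\le C$. Write $A=\Gamma^{1/2}O$ with $O$ orthogonal, and put $E=\Gamma^{1/2}-I$. Both $|E|$ and $|E^2|$ are at most $|\Gamma-I|$. Therefore

$$|\Sigma_T^2-(I+O^\top TO)^{-2}|\le2|ET+TE+ETE|\le6|T|_{\rm op}|\Gamma-I|.$$

By (P1), $\mathsf E_T(I+O^\top TO)^{-2}=\mathsf E_T(I+T)^{-2}$, so $|F|\le C\gamma|\Gamma-I|$. Applying (G2) given $A$,

$$\mathsf E[S^\top FS-\mathsf{Tr}F]\ge-Cu\gamma^2\mu-\delta/u.$$

Take $u$ to be a small constant, substitute into (9) and (7), and use $\bar t-\lambda\le C\gamma^2$. ∎

### C. Proof of Lemma 4

Let $Q_0=\mathcal N(0,(1+\gamma)I)$. We first show that

$$\kappa_0:=\mathsf{KL}(P_{Y_{\gamma I}}\|Q_0)\le C\Phi/\Lambda.\tag{10}$$

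Put $z=(I+\gamma AA^\top)^{-1/2}Y_{\gamma I}$ and $F=\gamma(AA^\top-I)/(1+\gamma)$. The eigenvalues of $F$ lie in $[-\frac12,b^2]$. The log-likelihood ratio of $Q_{Y_{\gamma I}|A}$ to $Q_0$ is

$$\tfrac12z^\top Fz-\tfrac12\log\det(I+F).$$

By (G2), its mean under $P$ is at most $C(\gamma^2\mu+\kappa_{\gamma I})$. Convexity and (4) now give (10).

Since $V$ and $Y^\circ$ are independent given $\mathcal X$,

$$\iota=\mathsf I(V;Y^\circ|\mathcal A)+\mathsf I(V;\mathcal X|Y^\circ,\mathcal A).$$

Comparing with $\mathcal N(\hat B,\sigma^2I)$ bounds the second term by $\beta/(2\sigma^2)$.

The first term is at most $\mathsf{KL}(P_{Y^\circ|V,\mathcal A}\|\mathcal N(0,(1+\theta\gamma)I))$. After normalization, $Y^\circ$ is obtained from $Y_{\gamma I}$ by the map in (G4), with $\rho=\theta(1+\gamma)/(1+\theta\gamma)\le2\theta$. The first term is thus at most

$$2\theta\big[\mathsf I(V,\mathcal A;Y_{\gamma I})+\kappa_0\big]\le2\theta(\iota+\delta+\kappa_0).$$

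As $\iota<\infty$, we may rearrange for $\theta\le1/4$, which proves the first claim. The second is (G5). ∎

### D. Proof of Lemma 5

Couple the observations by

$$Y=\big(T/(\theta\gamma)\big)^{1/2}Y^\circ+\xi,$$

where $\xi$ is Gaussian and independent of $(\mathcal X,Y^\circ)$. Since $T/(\theta\gamma)\preceq2\theta I$, its covariance $\Omega$ satisfies $\Omega\succeq I/2$. For a random vector $f$, define the regression matrix

$$\mathcal Rf=\mathsf E[f\xi^\top|\mathcal X,Y^\circ]\,\Omega^{-1}.$$

It has three properties.

- $\|\mathcal Rf\|^2\le2\|f\|^2$, by Bessel's inequality.
- $\mathcal R(f_0+BW)=B$ if $f_0$ and $B$ are determined by $\mathcal X$. Here $W$ is the noise in $Y$.
- If $f$ is a function of $(Y,\mathcal A)$, then $\mathcal Rf$ is a function of $(Y^\circ,\mathcal A)$.

Now $\mathsf E[S|Y]=LY+\phi-\psi$. Hence $\hat L=\mathcal R\,\mathsf E[S|Y]$ is a function of $Y^\circ$, and (5) and (6) give

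$$\|\hat L-L\|^2\le C(t\epsilon+\theta^3\eta).$$

We have $L^\top=h(T^{1/2}A)$ with $h(B)=B(I+B^\top B)^{-1}$, and $|T^{1/2}A|_{\rm op}\le\sqrt2\,b\theta\le1/4$. On the ball $|B|_{\rm op}\le1/4$, the map $B\mapsto B-h(B)$ has Frobenius Lipschitz constant at most $\sum_{j\ge1}(2j+1)16^{-j}<1/2$.

Choose $\hat A$ in the ball $|\hat A|_{\rm op}\le b/\sqrt\gamma$ so that $h(T^{1/2}\hat A)$ is nearest to $\hat L^\top$. Then $\sqrt t\,|A-\hat A|\le4|L-\hat L|$, so

$$\gamma\|A-\hat A\|^2\le C(\gamma\epsilon+\theta^3\Phi).$$

Apply Lemma 4 with $B=A$, constant $\mathcal A$ and $\sigma^2=\Lambda/\gamma$. The matrix $\tilde A=\mathsf E[A|V]$ is a key with information at most $\iota$, and

$$\Lambda\iota+\gamma\|A-\tilde A\|^2\le C(\gamma\epsilon+\theta\Phi).$$

Since $\mathsf I(S;A,V)\le\delta$, (G3) gives

$$\gamma\|(A-\tilde A)S\|^2\le C(\gamma\|A-\tilde A\|^2+\delta).$$

The cost of $\tilde A$ is therefore at most $C(\gamma\epsilon+\theta\Phi)$. It is also at least $\Phi/(1+\theta)$. For small $\theta$ the claim follows. ∎

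### E. Proof of Lemma 6

Given $\mathcal X$, expand $\phi$ in Hermite polynomials of $W$:

$$\phi=\phi_0+JW+\phi_2.$$

Here $\phi_0=\mathsf E[\phi|\mathcal X]$, and $\phi_2$ contains all degrees at least two. By (6),

$$\|\phi\|^2=\|\phi_0\|^2+\|J\|^2+\|\phi_2\|^2\le C\eta.$$

*The constant term.* Under the coupling of Appendix D, $\mathsf E[\phi|\mathcal X,Y^\circ]$ is a function of $(Y^\circ,A)$. By (G6), its squared distance from $\phi_0$ is at most $2\theta\|\phi\|^2$. Lemma 4 with $B=\phi_0$, $\mathcal A=A$ and $\sigma=1$ gives

$$\iota+\|\phi_0-\mathsf E[\phi_0|V,A]\|^2\le C\theta\eta.$$

Draw $S'$ from the posterior of $S$ given $(Y,A)$, conditionally independently of all other variables. Then $S'$ is standard Gaussian, and data processing gives

$$\mathsf I(S';V,A)\le\delta+\iota,\qquad\mathsf{KL}(P_{Y|V,A}\|Q_{Y|A})\le\kappa_{\gamma I}+\iota.\tag{11}$$

Also,

$$\mathsf E[\phi_0|V,A]=\mathsf E[S'|V,A]-\mathsf E[LY|V,A].$$

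By (G1), (4) and (11), both terms have squared norm at most $C\theta\eta$. Thus $\|\phi_0\|^2\le C\theta\eta$.

*The higher terms.* Let $Y'=Y_{4T}$ have noise $W'$. Couple $Y=\frac12Y'+\frac{\sqrt3}2W''$, with $W''$ independent and standard Gaussian. Put $\phi'=\phi_{4T}$. By (3) and (6),

$$\|\phi'\|^2\le4e+2\delta\le4\|\phi\|^2+C\theta^3\eta.\tag{12}$$

The tower property gives

$$\mathsf E[\phi'|Y,A]=\phi-\mathsf E[L_{4T}Y'-LY|Y,A].$$

Under $Q$ and given $Y$, the vector $L_{4T}Y'-LY$ is centered Gaussian with covariance at most $I$. By (G1) and the chain rule, the last conditional expectation has squared norm at most $2\kappa_{4T}\le2\kappa_{\gamma I}\le C\theta^3\eta$. Hence

$$\langle\phi,\phi'\rangle\ge\|\phi\|^2-C\theta\eta.$$

On the other hand, (G6) with $\rho=1/2$ gives

$$\langle\phi,\phi'\rangle\le\tfrac18\|\phi'\|^2+2\|\mathsf E[\phi|\mathcal X,W']\|^2\le\tfrac18\|\phi'\|^2+2\|\phi_0\|^2+\tfrac12\|J\|^2+\tfrac18\|\phi_2\|^2.$$

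Combining these bounds with (12) yields $\frac38\|\phi_2\|^2\le\frac32\|\phi_0\|^2+C\theta\eta$. ∎

### F. Proof of Lemma 7

*Step 1: describe $J$ cheaply.* The matrix $\mathcal R\phi$ is a function of $(Y^\circ,A)$, and $\|\mathcal R\phi-J\|^2\le C\theta\eta$. Apply Lemma 4 with $B=J$, $\mathcal A=A$ and $\sigma^2=\theta^2\Lambda$. For $J_1=\mathsf E[J|V,A]$, we get

$$\iota\le C\theta\Phi/\Lambda,\qquad\|J-J_1\|^2\le C\theta\eta.\tag{13}$$

The bounds (11) also hold for this $V$.

Let $B$ be any function of $(V,A)$ with $|B|_{\rm op}\le a$. Since $\gamma\|BX\|^2\le\|BY_{\gamma I}\|^2$, fact (G3) together with (4), (10) and (13) gives

$$\|BS\|^2+\gamma\|BX\|^2\le C(\|B\|^2+a^2\theta^3\eta).\tag{14}$$

*Step 2: remove large singular values.* Let $\Pi$ project onto the left singular directions of $J_1$ with singular value above $\theta^{-1/2}$. Its expected rank is at most $\theta\|J_1\|^2\le C\theta\eta$. By (G3) and (11),

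$$\|\Pi\phi\|^2\le2\|\Pi S'\|^2+2\|\Pi LY\|^2\le C\theta\eta.$$

Put $J_2=(I-\Pi)J_1$, so that $|J_2|_{\rm op}\le\theta^{-1/2}$ and $\|J_2\|^2\le C\eta$. We have

$$\phi-J_2Y=\Pi\phi+(I-\Pi)(\phi-J_1W)-J_2T^{1/2}X.$$

By (14), $\|J_2T^{1/2}X\|^2\le C\theta^2\eta$. Lemma 6 and (13) then give

$$\|\phi-J_2Y\|^2\le C\theta\eta.\tag{15}$$

*Step 3: find a descent direction.* Let $\phi^V=\mathsf E[S|Y,A,V]-LY$. Repeating the derivation of (3) given $(A,V)$ shows that $\|\phi^V\|^2\le e+2\delta+2\iota$. Since $\phi=\mathsf E[\phi^V|Y,A]$,

$$\|\phi^V-\phi\|^2\le\Delta_T+2\iota\le C\theta^3\eta.$$

Together with (6) and (15), this yields

$$\langle S-LY,J_2Y\rangle=\langle\phi^V,J_2Y\rangle\ge e-C\sqrt\theta\,\eta.\tag{16}$$

Put $F=\Sigma J_2T^{1/2}A$, whose trace is $\mathsf{Tr}(L^\top J_2)$. By (8) and the independence of $W$ from $(\mathcal X,V)$, the left side of (16) equals

$$\langle R,T^{1/2}J_2^\top\Sigma S\rangle+\mathsf E[S^\top FS-\mathsf{Tr}F]-\langle LT^{1/2}R,J_2T^{1/2}X\rangle.$$

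We have $|F|_{\rm op}\le C$ and $\|F\|^2\le C\theta^2\eta$, so (G2) bounds the middle term in absolute value by $C\theta^2\eta$. The last term is at most $C\theta\eta$ in absolute value, because $|L|_{\rm op}\le1$.

Set $D=t^{-1}T^{1/2}J_2^\top\Sigma$. By (6) and Lemma 5, for small $\theta$,

$$\gamma\langle R,DS\rangle\ge\gamma\epsilon-C\sqrt\theta\,\Phi\ge c\Phi.$$

Moreover, $\gamma\|D\|^2\le C\Phi$ and $\gamma|D|_{\rm op}^2\le2\theta^{-3}$. So (14) gives $\gamma\|DS\|^2\le C\Phi$. For $A_u=A+uD$ with $0<u\le1$, it follows that

$$\gamma\|X-A_uS\|^2\le\gamma\epsilon-2cu\Phi+Cu^2\Phi.\tag{17}$$

*Step 4: restore the norm constraint.* Let $\Pi'$ project onto the left singular directions of $A_u$ with singular value above $b/\sqrt\gamma$. By Weyl's inequality, its rank is at most the total number of singular values of $A$ and of $uD$ above $b/(2\sqrt\gamma)$. Since $b\ge4$,

$$\mathsf E\operatorname{rank}\Pi'\le\gamma^2\mu+u^2\gamma\|D\|^2\le C(\theta+u^2)\Phi.$$

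By (14), $\gamma\|\Pi'X\|^2\le C(\theta+u^2)\Phi$.

The matrix $\tilde A=(I-\Pi')A_u$ is a key with information at most $\delta+\iota$, and

$$\|X-\tilde AS\|^2\le\|X-A_uS\|^2+\|\Pi'X\|^2.$$

By (13) and (17), its cost is at most $(1-2cu+Cu^2+C\theta)\Phi$. Choose $u$ small and independent of $\theta$, and then choose $\theta$ small. ∎

### G. Proof of Theorem 3

Constants here may depend on $K,M,n,\gamma,\nu$, but not on $\ell$ or $N$.

Let $m_0$ be the minimum mean square error for one column of $\Theta$ under uncoded transmission, averaged over the channels. The extra observation in Lemma 2 adds $N^{-1/2}I$ to the posterior precision, which changes this error by $o(1)$. Every decoder for the uncoded scheme therefore has limiting MSSD at least $2m_0$.

Consider one group of the sign code, with source block $\Theta_0$ and sign $s$. A server that is told $s$ can undo the flips, so it has the uncoded outputs and $s$ in addition. Given the uncoded outputs and channels, the first columns of $\Theta$ and $S_2$ are jointly Gaussian. Their cross-covariance is invertible: the posterior covariance of the former is positive definite, and the regression of the latter on it is invertible. Thus $s$ strictly reduces the error. The group error is $(\ell+1)m_0-g_0$, with $g_0>0$ independent of $\ell$.

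Next, zero-force the outputs of devices 1 and 2 and retain their first coordinates. Given $s$ and the channels, the last $\ell$ columns yield independent centered Gaussian pairs with correlation $sr$, where

$$r=\frac1{1+\nu}\prod_{k=1}^2\Big(1+\frac1{\gamma\chi_k}\Big)^{-1/2},\qquad\chi_k=\frac1{[(H_k^\top H_k)^{-1}]_{11}}.$$

The $\chi_k$ are independent chi-square variables with $n-M+1\ge3$ degrees of freedom, so $\mathsf E\,r^{-5/2}<\infty$. The product of each pair has sign $s$ with probability at least $\frac12+r/\pi$. By Hoeffding's inequality, majority voting errs with probability at most

$$\mathsf E\exp(-2\ell r^2/\pi^2)\le C\ell^{-5/4}.$$

Let $q_\pm$ be the posterior probabilities of $s=\pm1$, and let $\hat\Theta_\pm$ be the corresponding posterior means of $\Theta_0$. Then $\mathsf E\,q_{-s}=2\,\mathsf E\,q_+q_-\le C\ell^{-5/4}$. The increase in minimum error from not being told $s$ is

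$$\mathsf E\big[q_+q_-|\hat\Theta_+-\hat\Theta_-|^2\big]\le2\,\mathsf E\big[q_{-s}|\Theta_0|^2\big]\le2(\mathsf E\,q_{-s})^{9/10}(\mathsf E|\Theta_0|^{20})^{1/10}\le C\ell^{-1/8}.$$

Fix $\ell$ so that this is at most $g_0/2$, and send any leftover columns uncoded. Lemma 2 bounds the limiting MSSD by $2m_0-g_0/(\ell+1)$. ∎

## References

[1] X. Chen, E. G. Larsson, and K. Huang, "Analog MIMO communication for one-shot distributed principal component analysis," *IEEE Trans. Signal Process.*, vol. 70, 2022. arXiv:2111.02709.

[2] J. Fan, D. Wang, K. Wang, and Z. Zhu, "Distributed estimation of principal eigenspaces," *Ann. Statist.*, vol. 47, 2019.

[3] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[4] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source–channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

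[5] D. Gündüz and E. Erkip, "Joint source–channel codes for MIMO block-fading channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] G. Caire and K. Narayanan, "On the distortion SNR exponent of hybrid digital–analog space–time coding," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] M. Taherzadeh and H. V. Poor, "Limits on the robustness of MIMO joint source-channel codes," arXiv:0910.5950, 2009.

[8] J.-J. Xiao, Z.-Q. Luo, and N. Jindal, "Linear joint source-channel coding for Gaussian sources through fading channels," in *Proc. IEEE GLOBECOM*, 2006.

[9] S. I. Bross, A. Lapidoth, and S. Tinguely, "Broadcasting correlated Gaussians," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] C. Tian, J. Chen, S. N. Diggavi, and S. Shamai, "Matched multiuser Gaussian source channel communications via uncoded schemes," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

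[12] W. Dai, Y. Liu, and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[14] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[15] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, 1999.

[16] S. Cai, S. Zhao, and X. Ma, "Free ride on LDPC coded transmission," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[17] J.-J. Xiao and Z.-Q. Luo, "Multiterminal source–channel communication over an orthogonal multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[18] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

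[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
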